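\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\Cov{\mathrm{Cov}}
\def\eps{\varepsilon}
\def\vs{\varsigma}
\def\cK{\mathcal K}
\def\cO{\mathcal O}
\def\cG{\mathcal G}

\title{Default and Herding in a Mean-Variance Portfolio Selection Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies mean-variance investors who care about relative performance and know that they may default, a problem left open by Huang and Sun. We treat it when positions are revised at finitely many dates under a leverage limit, while default is monitored continuously. The expected return of the stock may be known or hidden. With a public signal and costless messages, a subgame-perfect equilibrium always exists. When the dates are close enough, an explicit index $\Lambda$ of the competition weights and the leverage limit decides whether remote default can be neglected. If $\Lambda<1$, every equilibrium converges to the default-free one as default recedes. If $\Lambda>1$ and all weights are positive, this fails along an open cone of initial distances to default. However remote default is, there is then an equilibrium in which all investors default at the same instant with non-vanishing probability. Moreover, every bounded trading plan is followed before the last date, with probability tending to one, in some equilibrium. If a defaulted investor is compared with her peers at her default time rather than at maturity, we prove the case $\Lambda>1$ for limits that keep the one-period default probability below about 32\%.
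\end{abstract}

\textbf{MSC (2020):} 91G45, 91G10, 91A15.

\section{Introduction}
A fund manager is judged against her peers, and she loses her fund if its value falls too far. Portfolio games usually model the first feature and omit the second. One finds an equilibrium without default and afterwards asks how likely it is to cause one. This seems harmless when default is far away. This paper determines when it is.

Our starting point is the game of Huang and Sun \cite{HS}. There, $N$ investors trade one stock, and investor $i$ applies a mean-variance criterion to $X_i(T)-\lambda_i\overline X(T)$, where $\overline X$ is the average wealth. The relative criterion follows \cite{ET,LZ}, and time inconsistency is resolved as in Basak and Chabakauri \cite{BC}. Huang and Sun construct an equilibrium under full and partial information. Their simulations suggest that relative performance concerns reinforce joint losses and add to systemic risk. In \cite[Section 5.3]{HS} they pose two problems: to characterize the default probability, and to solve the game when each investor takes her default time $\tau_i$ into account.

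We know of no earlier result on the equilibria of this game with default. Without default, Chouhan and Thirumulanathan \cite{CT} show that the equilibrium of \cite{HS} is unique among bounded, sufficiently regular strategies that do not depend on wealth. For a single investor, a bankruptcy constraint is treated in \cite{BJPZ} under precommitment, and numerically in \cite{WF} without it. A mean field game with a terminal wealth constraint is studied in \cite{CDV}.

We keep the market and the preferences of \cite{HS}, and we monitor default continuously. Positions are revised at $n$ dates, subject to a leverage limit with parameter $s>0$: the distance to default must be at least $s$ standard deviations of one period's gain. The game is then no longer linear-quadratic, and its transition law is singular because all wealth is driven by one stock. We prove that an equilibrium nevertheless exists for all parameter values, once a public signal and costless messages are allowed (Theorem~\ref{thm:exist}).

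Our main result is a dichotomy, valid when the periods are short. Let $H_s$ be the time at which a standard Brownian motion first reaches $-s$, and let $\lambda_i^V$ be the weight of $\overline X$ in the variance of investor $i$. Set
\begin{equation}\label{Lambda}
\chi(s):=\frac{\P_0(H_s>1)}{\E_0[H_s\wedge1]}\in\Big(\frac12,1\Big),\qquad
\Lambda:=\sum_{i=1}^N\frac{\lambda_i^V}{\chi(s)(N-\lambda_i^V)+\lambda_i^V}.
\end{equation}
If $\Lambda<1$, remote default can be neglected. All equilibria converge to the $n$-date counterpart of the strategy in \cite{HS}, and default probabilities decay at a Gaussian rate in the distance to default (Theorem~\ref{thm:weak}).

If $\Lambda>1$ and all $\lambda_i^V$ are positive, it cannot. Along an open cone of initial distances, however large, there is an equilibrium in which all investors take the maximal leverage and default at the same instant with probability close to $\P_0(H_s\le1)$ (Theorem~\ref{thm:herd}). The threat of this outcome yields a folk theorem: any bounded trading plan is followed before the last date, with probability tending to one, in some equilibrium (Theorem~\ref{thm:folk}). If investor $i$ is compared with her peers at time $T$, these results hold for every $s$. If she is compared at $\tau_i\wedge T$, we prove them for $s\ge1$. In the former case, a loose enough limit also allows joint default with probability arbitrarily close to one at any fixed distance within such a cone (Theorem~\ref{thm:fixed}).

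The mechanism is simple. Suppose that all peers use the same leverage, so that they default together. An investor who reduces her position slightly survives on a few more price paths. On those paths she is the only one still invested, and her tracking error is large. This cost is of first order in the reduction, and $\chi(s)$ marks the point at which it exceeds the benefit. Variances grow like the square of the distance to default and means only linearly, so the effect does not fade as default recedes.

These results have three financial implications. First, above the threshold the parameters of the model do not determine the default probability. Second, there are equilibria in which a small joint loss triggers joint default, which is a rigorous form of the self-reinforcement discussed in \cite{HS}. Third, the equation $\Lambda=1$ gives the critical leverage limit, and it is the same under full and partial information.

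Several ideas that we use come from elsewhere. Correlated failure is explained by expected bailouts in \cite{AY,FT}, and multiple equilibria among managers arise from convex fund flows in \cite{BM}. Our model has neither feature. Coordination on a kink of the payoff goes back to Bryant \cite{Br}. Using a bad equilibrium as a threat in a finite-horizon game is due to Benoit and Krishna \cite{BK}. Our existence proof adapts the method of Simon and Zame \cite{SZ}, with sets of continuation values as in \cite{APS,HRR} and messages as in \cite{JSSZ}.

Section~\ref{sec:setup} describes the game and states the existence result. Sections~\ref{sec:weak} and \ref{sec:strong} treat $\Lambda<1$ and $\Lambda>1$. Section~\ref{sec:discuss} discusses the implications and the limits of the results. Proofs are in the appendices.

\section{The Setup}\label{sec:setup}
The stock follows $dS=S(\mu\,dt+\sigma\,dW)$. Here $\mu$ is a Markov chain on $\{\mu_1,\mu_2\}$, independent of the Brownian motion $W$, whose transition rates may vanish. The interest rate is zero, and by rescaling positions we take $\sigma=1$. Let $Y(t):=\int_0^t dS/S$. Set $P(t):=\P(\mu(t)=\mu_1\mid\mathcal F^S_t)$ under partial information and $P(t):=1_{\{\mu(t)=\mu_1\}}$ under full information. Thus $P$ takes values in $\mathcal P=[0,1]$ or $\mathcal P=\{0,1\}$. This covers the four cases of \cite{HS}.

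Let $h:=T/n$, $t_k:=kh$, $\Theta:=|\mu_1|\vee|\mu_2|$ and $\eps:=\Theta\sqrt h$. The \emph{market move} in period $k$ is
\[
\omega_k:=\big(Y(t_k+\cdot)-Y(t_k),\,P(t_{k+1})\big)\in C[0,h]\times\mathcal P.
\]
Given the earlier moves, its law $\nu_p$ depends only on $p=P(t_k)$. By Bayes' formula, $p\mapsto\nu_p$ is weakly continuous.

There are $N\ge2$ investors. Their choices are unaffected by adding constants to wealth, so we measure $X_i$ from the default threshold of investor $i$. Thus $X_i(0)=x_i>0$ is her distance to default, and $\tau_i:=\inf\{t:X_i(t)=0\}$. At each date $t_k<\tau_i$, $k\le n-1$, she chooses the amount $\pi_i(t_k)$ to keep in the stock until $t_{k+1}$, subject to
\begin{equation}\label{limit}
|\pi_i(t_k)|\le\frac{X_i(t_k)}{s\sqrt h}.
\end{equation}
Then $dX_i=\pi_i(t_k)1_{\{t<\tau_i\}}dY$ on $[t_k,t_{k+1}]$. After default her position is zero. Condition \eqref{limit} is a Value-at-Risk limit: computed without drift, the probability of default within the period is at most $\alpha:=2\Phi(-s)$, where $\Phi$ is the standard normal distribution function.

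With $\gamma_i>0$ and $\lambda_i^M,\lambda_i^V\in[0,1)$, the criterion of investor $i$ is
\begin{equation}\label{J}
J_i=\E\big[X_i(T_i)-\lambda_i^M\overline X(T_i)\big]-\frac{\gamma_i}2\Var\big[X_i(T_i)-\lambda_i^V\overline X(T_i)\big].
\end{equation}
We allow two conventions for the evaluation time:
\[
\textbf{(F)}\quad T_i=T,\qquad\qquad\textbf{(R)}\quad T_i=\tau_i\wedge T.
\]
They differ only in when the peer average is read. Convention (R) is the one proposed in \cite{HS}. Unless stated otherwise, results hold under both.

At each date an independent uniform public signal is drawn first. Each investor then chooses an \emph{action} $a_i=(\pi_i,y_i)$, where $y_i\in\R$ is a message with no effect on wealth. Actions are simultaneous and are observed afterwards. A \emph{history} lists the past signals, actions and market moves, together with the current signal. A \emph{strategy} is a Borel map from histories to distributions over feasible actions. By \eqref{limit}, wealth has moments of all orders.

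\begin{definition}\label{def:E}
Given a strategy profile and a history, let $J_i(a_i)$ be the conditional value of \eqref{J} when investor $i$ takes the action $a_i$ now, while the other investors and her own future selves follow the profile. The profile is an \emph{equilibrium} if, at every history, the distribution chosen by each surviving investor $i$ is concentrated on the maximizers of $J_i(\cdot)$. It is \emph{$C$-bounded} if, at every history, $|\pi_i|\le C$ a.s.\ for all $i$.
\end{definition}

\begin{theorem}\label{thm:exist}
\begin{itemize}
\item[(i)] For all parameter values, an equilibrium exists.
\item[(ii)] There is $h_0>0$, independent of $T$, with the following property. If $h\le h_0$, there is $C<\infty$ such that a $C$-bounded equilibrium exists for every initial wealth vector.
\end{itemize}
Both statements hold for the game started at any date with any set of survivors, and the equilibria can be chosen Borel in the initial state.
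\end{theorem}

The proof is in Appendix~\ref{app:exist}. We call the equilibria in (ii) \emph{cautious}.

\begin{remark}
Signals and messages enlarge the set of equilibria. They therefore strengthen Theorem~\ref{thm:weak}, which concerns all equilibria. The herding in Section~\ref{sec:strong} uses pure actions and no messages.
\end{remark}

We end this section with notation for one period. Let
\[
\rho_i:=\frac{\lambda_i^V}{N-\lambda_i^V},\qquad Z_i:=X_i-\rho_i\sum_{j\ne i}X_j,\qquad\bar\rho:=(N-1)\max_i\rho_i<1.
\]
Since $X_i-\lambda_i^V\overline X=(1-\lambda_i^V/N)Z_i$, maximizing $J_i$ at $t_k$ is the same as minimizing the \emph{loss}
\begin{equation}\label{L}
L_i:=\Var[\Delta Z_i]-\E[\Delta A_i].
\end{equation}
Here $A_i$ is a fixed linear combination of $X_1,\dots,X_N$, and $\Delta$ is the increment over $[t_k,T_i]$.

Rescale the period to $[0,1]$ by setting $B(t):=h^{-1/2}(Y(t_k+ht)-Y(t_k))$ and $u_j:=\sqrt h\,\pi_j$. Then $B$ is a Brownian motion plus a drift bounded by $\eps$, and \eqref{limit} reads $|u_j|\le x_j/s$, where $x$ is the current wealth vector. We write $|x|:=\sum_j|x_j|$. Let $\vs_j$ be the default time of investor $j$ on this clock, truncated at $1$. Put $e_i:=1$ under (F) and $e_i:=\vs_i$ under (R). The contribution of this period to $\Delta Z_i$ is
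\begin{equation}\label{zeta}
\zeta_i=\int_0^{e_i}\big(u_i1_{\{t<\vs_i\}}-b_i(t)\big)dB(t),\qquad b_i(t):=\rho_i\sum_{j\ne i}u_j1_{\{t<\vs_j\}}.
\end{equation}
Its contribution to $\Delta A_i$ is denoted by $\xi_i$. The subscript $0$ indicates that $B$ has no drift. Finally, let $H_y:=\inf\{t:B(t)=-y\}$ and
\[
m(y):=\E_0[H_y\wedge1],\qquad\psi(x,v):=v^2m(x/v)=\E_0[H_x\wedge v^2],\qquad F_i(u):=\E_0[\zeta_i^2].
\]

\section{The Case of Weak Competition}\label{sec:weak}
We first describe the default-free benchmark. With $R_k:=Y(t_{k+1})-Y(t_k)$, define backward in $k$
\[
\varphi_k(p):=\frac{\E[R_k]-\Cov\big(R_k,\sum_{l>k}\varphi_l(P(t_l))R_l\big)}{\Var[R_k]},
\]
where all moments are conditional on $P(t_k)=p$. These functions are bounded if $\eps<1$. This is the one-investor recursion of \cite{BC} and \cite[Lemma 3.2]{Cz}. Set
\begin{equation}\label{pi0}
\pi_{i,k}^\circ(p):=\Big(\kappa_i+\frac{\lambda_i^V}{1-\overline\lambda^V}\,\overline\kappa\Big)\varphi_k(p),\qquad
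\kappa_i:=\frac{1-\lambda_i^M/N}{\gamma_i(1-\lambda_i^V/N)},
\end{equation}
where bars denote averages over investors. This is the $n$-date counterpart of the equilibrium in \cite{HS}, with the same coefficients and the same split into myopic and hedging demands.

\begin{proposition}\label{prop:conv}
Let $\eps<1$ and $C<\infty$. There is $C'<\infty$, independent of $x$, such that every $C$-bounded equilibrium satisfies
\begin{equation}\label{gauss}
\P(\tau_i\le T)\le C'e^{-x_i^2/C'},\qquad i=1,\dots,N.
\end{equation}
Moreover, uniformly over $C$-bounded equilibria,
\begin{equation}\label{conv}
\max_{i,k}\E\big|\pi_i(t_k)-\pi_{i,k}^\circ(P(t_k))\big|^2\to0\qquad\text{as }\min_jx_j\to\infty.
\end{equation}
\end{proposition}

The question is therefore whether equilibrium positions can grow with the distance to default. The next lemma shows that a position which is too large relative to the others can be profitably reduced.

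\begin{lemma}\label{lem:shrink}
Let $u$ satisfy the leverage limit. Put $q_j:=\psi(x_j,|u_j|)^{1/2}$ and $\bar q:=\rho_i\sum_{j\ne i}q_j$. If $\vartheta\in(0,1)$ and $\vartheta\chi(s)q_i\ge\bar q$, then
\[
F_i(u)-F_i(\vartheta u_i,u_{-i})\ge2\vartheta(1-\vartheta)\,q_i\big(\vartheta\chi(s)q_i-\bar q\big).
\]
\end{lemma}

Large equilibrium positions must thus satisfy $\chi(s)q_i\le\rho_i\sum_{j\ne i}q_j$ for all $i$, up to small errors. When $\Lambda<1$, this system has no nonzero nonnegative solution.

\begin{theorem}\label{thm:weak}
Suppose $\Lambda<1$. There is $h_0>0$, independent of $T$, such that for $h\le h_0$ all equilibria are $C$-bounded, with one constant $C$ for all initial wealth vectors. In particular, \eqref{gauss} and \eqref{conv} hold uniformly over all equilibria.
\end{theorem}

The proofs for this section are in Appendix~\ref{app:weak}.

\section{The Case of Strong Competition}\label{sec:strong}
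For $x\in(0,\infty)^N$, let $\beta_i(x):=\rho_i\sum_{j\ne i}x_j/x_i$. This depends only on the direction of $x$.

\subsection{Analysis under Remote Default}
\begin{assumption}\label{ass}
The vector $x^0\in(0,\infty)^N$ satisfies $\beta_i(x^0)>\chi(s)$ and $\beta_i(x^0)\ne1$ for all $i$. Under (R), we also require $s\ge1$ and $\beta_i(x^0)<10$ for all $i$.
\end{assumption}

\begin{remark}\label{rem:cone}
The inequalities $\chi(s)<\beta_i(x)<1$ are equivalent to
\[
\frac{\lambda_i^V}N<\frac{x_i}{|x|}<\frac{\rho_i}{\chi(s)+\rho_i}.
\]
The lower bounds sum to less than $1$, and the upper bounds sum to $\Lambda$. Hence, with $s\ge1$ under (R), the vectors satisfying Assumption~\ref{ass} form an open cone, which is nonempty if and only if $\Lambda>1$ and all $\lambda_i^V>0$.
\end{remark}

We say that the investors \emph{herd at level $\ell\ge s$} if they choose $u^*:=x/\ell$. They then default together if $B$ reaches $-\ell$ within the period. Let $\zeta_i(v)$ and $\xi_i(v)$ be the increments of investor $i$ when she holds a feasible position $vu_i^*$ and the others herd.

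\begin{lemma}\label{lem:herd}
Consider one of the following cases.
\begin{itemize}
\item[(a)] Assumption~\ref{ass} holds and $\ell=s$.
\item[(b)] The convention is (F), $\beta_i(x^0)>1/2$ and $\beta_i(x^0)\ne1$ for all $i$, and $s\le\ell\le\ell_0$, where $\ell_0>0$ is a sufficiently small constant.
\end{itemize}
There are an open cone $\cO\ni x^0$ and constants $c,C,\eps_0>0$ such that, for $\eps\le\eps_0$, $x\in\cO$ and all $i$,
\begin{align}
\Var[\zeta_i(v)]-\Var[\zeta_i(1)]&\ge c\,|u^*|^2m(\ell)\,(1\wedge|v-1|),\label{gap}\\
|\E[\xi_i(v)]-\E[\xi_i(1)]|&\le C\,|u^*|\,m(\ell)\,(1\wedge|v-1|),\label{meangap}\\
\Var[\zeta_i(1)]&\ge c\,|u^*|^2m(\ell).\label{cost}
\end{align}
In case (b), the cone and the constants do not depend on $s$ or $\ell$.
\end{lemma}

By \eqref{gap} and \eqref{meangap}, herding is an equilibrium at the last date whenever $|u^*|>C/c$. By \eqref{cost}, it is costly for every investor. It can also be sustained at the first date.

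\begin{theorem}\label{thm:herd}
Under Assumption~\ref{ass}, there is $h_0>0$, independent of $T$, such that the following holds. For each $n$ with $h\le h_0$ and all sufficiently large $R$, the game started from $Rx^0$ has an equilibrium in which the investors herd at level $s$ at time $0$. In this equilibrium,
\[
\P(\tau_1=\dots=\tau_N\le h)\ge\alpha-\eps.
\]
\end{theorem}

A \emph{plan} specifies the positions of all investors at $t_0,\dots,t_{n-2}$ as bounded Borel functions of the earlier market moves. A \emph{trigger} is a stopping time $\varkappa$ of the market moves with values in $\{0,\dots,n-1,\infty\}$, so that $\{\varkappa=k\}$ depends on $\omega_0,\dots,\omega_{k-1}$.

\begin{theorem}\label{thm:folk}
Under Assumption~\ref{ass}, there are $h_0,\theta_0>0$, independent of $T$, such that the following holds. Fix $n$ with $h\le h_0$, a plan, a trigger $\varkappa$ and $\theta\in[0,\theta_0]$. For all sufficiently large $R$, the game started from $Rx^0$ has an equilibrium whose path is as follows, outside an event whose probability tends to zero as $R\to\infty$.
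\begin{itemize}
\item[(i)] If $\varkappa<\infty$, the public signal at $t_\varkappa$ starts a panic with probability $\theta$.
\item[(ii)] The investors follow the plan at every date $t_k$, $k\le n-2$, at which no panic has yet started.
\item[(iii)] At a panic they herd at level $s$. Without a panic, nobody defaults.
\end{itemize}
\end{theorem}

The choice $\theta=0$ is the folk theorem. It has the following continuous-time consequence.

\begin{corollary}\label{cor:folk}
Let Assumption~\ref{ass} hold, and let $\hat\pi$ be any $\R^N$-valued $\mathbb F^S$-progressive process with $\E\int_0^T|\hat\pi|^2dt<\infty$. If $R_n\to\infty$ fast enough, the $n$-date games started from $R_nx^0$ have equilibria whose positions converge to $\hat\pi$ in $L^2(dt\otimes\P)$ and whose default probabilities tend to zero.
\end{corollary}

\subsection{Analysis at a Fixed Distance to Default}
Under (F), herding needs neither a large distance to default nor a binding limit.

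\begin{theorem}\label{thm:fixed}
Consider convention (F), and let $\beta_i(x^0)>1/2$ and $\beta_i(x^0)\ne1$ for all $i$. There is $h_0>0$ such that the following holds for each $n$ with $h\le h_0$ and each $\delta>0$. For all sufficiently small $s$, the game started from $x^0$ has an equilibrium along which \eqref{limit} never binds and
\[
\P(\tau_1=\dots=\tau_N\le T)\ge1-\delta.
\]
\end{theorem}

The proofs for this section are in Appendix~\ref{app:strong}.

\section{Discussion}\label{sec:discuss}
\subsection{Self-Reinforcement of Losses}
The positions \eqref{pi0} do not react to wealth. Above the threshold, other equilibria do. In Theorem~\ref{thm:folk}, take $\pi^\circ$ as the plan, take $\theta=\theta_0$, and let $\varkappa$ be the first date at which this plan shows a cumulative loss. Since the positions \eqref{pi0} are proportional, all investors show a loss at the same date. Until then, the equilibrium looks like the default-free one. After the loss, however small, all investors default together with probability at least $\theta_0(\alpha-\eps)-o(1)$ as $R\to\infty$.

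Default can also support good outcomes. By Corollary~\ref{cor:folk}, the precommitted efficient portfolios of \cite{ZL} are limits of time-consistent behavior.

\subsection{Leverage Limits and Systemic Risk}
The signal at time $0$ can select between the equilibrium of Theorem~\ref{thm:herd} and a cautious one. Hence, under Assumption~\ref{ass} and for $h\le h_0$, every number in $(0,\alpha-\eps]$ is an equilibrium probability of joint default once $R$ is large. By contrast, \eqref{gauss} holds in every equilibrium when $\Lambda<1$.

If all $\lambda_i^V$ equal $\lambda$, then $\Lambda<1$ reads
\[
\frac{\lambda(N-1)}{N-\lambda}<\chi(s).
\]
Formula \eqref{m} below gives the following values.
\begin{center}
\begin{tabular}{c|cccccc}
$\alpha$&$1\%$&$5\%$&$10\%$&$31.7\%$&$50\%$&$\to100\%$\\\hline
$\chi(s)$&$0.992$&$0.962$&$0.929$&$0.804$&$0.713$&$\to0.5$
\end{tabular}
\end{center}
The examples in \cite{HS} have $N=10$ and $\lambda\in\{0.2,0.5,0.9\}$. For the first two weights, $\Lambda<1$ under every limit. For $\lambda=0.9$, the critical level is $\alpha\approx16\%$ under both conventions.

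\subsection{Scope of the Results}
Herding relies on the fact that an investor cannot unwind her position between her peers' default and the next date. It occurs for arbitrarily short periods, but with leverage of order $h^{-1/2}$. The distance beyond which default counts as remote depends on $n$. We do not solve the game with continuously revised positions. We also leave open the critical case $\Lambda=1$, and the case $\Lambda>1$ when some $\lambda_i^V$ vanishes or when $s<1$ under (R).

\appendix
\section{Auxiliary Results}\label{app:aux}
In this appendix $\eps\le1$. For an adapted process $K$ on $[0,1]$, put $\|K\|^2:=\E\int_0^1K^2dt$. The drift part of $I:=\int_0^1K\,dB$ has $L^2$-norm at most $\eps\|K\|$. It\^o's isometry therefore gives
\begin{equation}\label{iso}
|\E I|\le\eps\,\E\int_0^1|K|dt,\qquad(1-\eps)\|K\|\le\Var[I]^{1/2}\le\E[I^2]^{1/2}\le(1+\eps)\|K\|.
\end{equation}
For an event $E$ determined by $B$, Girsanov's theorem with the Pinsker and Cauchy--Schwarz inequalities gives
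\begin{equation}\label{tv}
|\P(E)-\P_0(E)|\le\eps/2,\qquad\P(E)\ge e^{-\eps^2}\P_0(E)^2.
\end{equation}

\begin{lemma}\label{lem:passage}
\begin{itemize}
\item[(i)] The function $m$ is increasing and concave, with $m(0)=0$, $m'\le2$ and $|m''|\le2$. The function $\chi$ increases from $1/2$ to $1$. The function $\psi(x,\cdot)$ is convex, and $v\,\partial_v\psi(x,v)=2\chi(x/v)\psi(x,v)$.
\item[(ii)] Let $H^z$ be the hitting time of $z\in(0,\infty]$. Then $y\mapsto y^{-1}\E_0[H_y\wedge H^z\wedge1]$ is nonincreasing.
\item[(iii)] For each $\bar y<\infty$, uniformly in $0\le y\le\bar y$ and $y'>y$,
\[
\E[H_{y'}\wedge1-H_y\wedge1]=(1+O(\eps))\big(m(y')-m(y)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $G(y):=2\Phi(y)-1$, so that $\P_0(H_y>t)=G(y/\sqrt t)$. Integration over $t$ gives
\begin{equation}\label{m}
m(y)=G(y)+2y\Phi'(y)-2y^2\Phi(-y),\qquad m'(0)=4\Phi'(0),\qquad m''(y)=-4\Phi(-y).
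\end{equation}
The elasticity $yG'(y)/G(y)=\big(\int_0^1e^{y^2(1-r^2)/2}dr\big)^{-1}$ is decreasing. So for $t<1$, the ratio $G(y/\sqrt t)/G(y)$ decreases in $y$ from $t^{-1/2}$ to $1$. Its integral over $t\in(0,1)$ is $1/\chi(y)$. Finally, $\partial_v\psi=2vG(x/v)$. This gives the identity, and it increases in $v$ because $G$ is concave with $G(0)=0$.

(ii) Let $Q^y(t)=y+W(t)+\int_0^tdr/Q^y(r)$ be a three-dimensional Bessel process. Let $\tau$ be the first time that $Q^y-y$ reaches $z$, truncated at $1$. Since $Q^y$ is the Doob transform of Brownian motion killed at zero,
\[
y^{-1}\E_0[H_y\wedge H^z\wedge1]=\E\int_0^\tau\frac{dt}{Q^y(t)}=\E[Q^y(\tau)-y].
\]
With a common $W$, the process $Q^y$ increases in $y$, so $Q^y-y=W+\int dr/Q^y$ decreases in $y$. This order is preserved when each path is stopped on reaching $z$.

(iii) By the reflection principle, the $\P_0$-density of $B(t)$ at $z$, given $H_y>t$, is at most $C(1+|z|/\sqrt t)$ times the $N(0,t)$ density, with $C$ independent of $y$ and $t$. By Girsanov's theorem, a constant drift $\pm\eps$ therefore changes $\P_0(H_y>t)$ by a factor $1+O(\eps)$, uniformly in $y>0$ and $t\le1$. After $H_y$, the increments of $B$ lie between those of Brownian motions with drifts $-\eps$ and $\eps$. Hence the expectation in (iii) equals $(1+O(\eps))\E[f(H_y)]$, where $f(t):=\E_0[H_{y'-y}\wedge(1-t)^+]$. As $f$ is nonincreasing, $\E[f(H_y)]$ lies between its values under the drifts $\pm\eps$. These drifts multiply the law of $H_y$ on $[0,1]$ by $e^{\mp\eps y-\eps^2t/2}=1+O(\eps)$.
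\end{proof}

Applying (iii) with $y=0$ to $B$ and to $-B$, we obtain an absolute constant $C$ such that, for every position,
\begin{equation}\label{meanbound}
|u_j|\,\E[\vs_j]\le Cx_j.
\end{equation}

\begin{lemma}\label{lem:pert}
Suppose that the current positions satisfy $|u_j|\le U$ for all $j$, and that all later positions are bounded by a constant $\bar C$. Let $\bar F_i(u_i)$ be the average of $F_i(u_i,u_{-i})$ over the other investors' actions. Then
\[
|L_i-\bar F_i(u_i)|\le14\eps U^2+C(1+U),
\]
where $C$ depends on $\bar C$ and the parameters of the game, but not on $U$ or the history.
\end{lemma}

\begin{proof}
The integrand $K$ in \eqref{zeta} is bounded by $2U$. By \eqref{iso}, $|\Var[\zeta_i]-\|K\|^2|\le12\eps U^2$. By \eqref{tv}, $|\|K\|^2-\bar F_i(u_i)|\le2\eps U^2$. The later contributions to $\Delta Z_i$ and $\Delta A_i$ are bounded in $L^2$, while $\zeta_i$ and $\xi_i$ have $L^2$-norms at most $CU$. Insert these bounds in \eqref{L}.
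\end{proof}

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
We use the Kuratowski--Ryll-Nardzewski selection theorem and the following result of Mertens \cite{Me}. Let $\nu_e(d\omega)$ be a Borel kernel. Let $D(e,\omega)\subset\R^d$ be a Borel correspondence with nonempty compact values which is $\nu_e$-integrably bounded for each $e$. Then the set $\int D(e,\cdot)d\nu_e$ of integrals of its selections is compact and Borel in $e$. Moreover, each point $g$ of this set is the integral of a selection that is jointly Borel in $(e,g,\omega)$.

A state is $z=(x,p)\in(\{0\}\cup(0,\infty))^N\times\mathcal P$, where $0$ is treated as an isolated point. The \emph{summary} of a profile started at $t_k$, computed before the signal is drawn, is
\[
g=(g_i^0,g_i^1,g_i^2)_{i\le N}:=\big(\E[\Delta A_i],\E[\Delta Z_i],\E[(\Delta Z_i)^2]\big)_{i\le N}.
\]
Under (R), the entries of a defaulted investor are zero. The loss associated with $g$ is
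\[
l_i(g)=\min_{y\in\R}l_i(y,g),\qquad l_i(y,g):=g_i^2-2yg_i^1+y^2-g_i^0.
\]
The function $l_i(y,\cdot)$ is affine, and the minimum is attained only at $y=g_i^1$.

We construct, backward in $k$, correspondences $\cG_k$ with closed graph and nonempty compact convex values. Each $g\in\cG_k(z)$ will be the summary of an equilibrium started at $(t_k,z)$, Borel in $(z,g)$, in which $|u_j|\le C_k$ throughout. In part (i), $C_k=\infty$. In part (ii), $C_k$ is the finite constant from Step 4. By \eqref{limit}, summaries satisfy $|g|\le C(1+|x|)^2$. Start from $\cG_n=\{0\}$, and suppose that $\cG_{k+1}$ is given.

\medskip\noindent\emph{Step 1: attainable summaries.}
The triple $(x,u,\omega)$ determines the next state $z'$ and the increments $\xi_i,\zeta_i$. For $g'\in\cG_{k+1}(z')$, put
\[
\Psi(x,u,\omega,g'):=\big(\xi_i+g_i'^0,\ \zeta_i+g_i'^1,\ \zeta_i^2+2\zeta_ig_i'^1+g_i'^2\big)_{i\le N},
\]
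and let $\Gamma(z,u):=\int\Psi(x,u,\omega,\cG_{k+1}(z'))\,\nu_p(d\omega)$. This set is nonempty, compact and convex. Its support function in a direction $e$ is
\[
\int\max_{g'\in\cG_{k+1}(z')}e\cdot\Psi(x,u,\omega,g')\,\nu_p(d\omega).
\]
For fixed $(x,u)$ and a.e.\ $\omega$, the map $(x,u,\omega)\mapsto(z',\xi,\zeta)$ is continuous at $(x,u,\omega)$. Indeed, a.e.\ path crosses a given level immediately after reaching it, and does not first reach it at the end of the period. The integrand is thus upper semicontinuous at these points. It is bounded by $C(1+\sup|B|)^2$, locally uniformly in $(x,u)$. The weak continuity of $\nu_p$, Skorokhod's representation and Fatou's lemma show that the support function is upper semicontinuous in $(z,u)$. So $\Gamma$ has a closed graph.

\medskip\noindent\emph{Step 2: stage solutions.}
Write $a_i=(u_i,y_i)$. A \emph{solution at $z$} is a law $\eta$ of $(a_1,\dots,a_N,g)$ such that, for all $i$:
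\begin{itemize}
\item[(S1)] the actions are independent, $|u_i|\le(x_i/s)\wedge C_k$, and $g\in\Gamma(z,u)$ a.s.;
\item[(S2)] $\E_\eta[g_i^1\mid a_i]=y_i$, and $\E_\eta[l_i(y_i,g)\mid a_i]$ is a.s.\ a constant $v_i$;
\item[(S3)] for every $u_i'$ with $|u_i'|\le x_i/s$,
\[
v_i\le\bar l_i(z,u_i',\eta):=\max\Big\{l_i(g):g\in\int\Gamma(z,u_i',u_{-i})\,d\eta\Big\}.
\]
\end{itemize}
Locally in $z$, all solutions are supported in one compact set. Condition (S1) is preserved under weak limits. So is (S2), as one sees by testing against continuous functions of $a_i$. As in Step 1, the integral in (S3) has a closed graph, so $\bar l_i$ is upper semicontinuous. Since the feasible interval is continuous in $z$, (S3) is preserved too. Hence the solutions form a correspondence with compact values and a closed graph.

\medskip\noindent\emph{Step 3: solutions in a box.}
Fix $z$, a finite $M\le C_k$, and a selection $\tilde g(u)\in\Gamma(z,u)$. Restrict $u_i$ to a finite grid in $\{|u_i|\le(x_i/s)\wedge M\}$, and restrict $y_i$ to a compact interval containing all values of $\tilde g_i^1$. The game with losses $l_i(y_i,\tilde g(u))$ has compact action sets and continuous losses, so it has a mixed Nash equilibrium \cite{Gl}. The resulting law of $(a,\tilde g(u))$ satisfies (S1), (S2), and (S3) at the grid points. Refine the grids and take a weak limit. By Step 2, the limit satisfies (S1), (S2), and (S3) for all feasible $|u_i'|\le M$. For part (i), the choice $M=|x|/s$ gives a solution.

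\medskip\noindent\emph{Step 4: the box for part (ii).}
Suppose that $|u_j|\le M$ for all $j\ne i$ and that $x_i\ge KM$, where $K>s$ is a large constant. Let $\bar b$ be the average of $\E_0\int_0^1b_i\,dt$ over the other investors' actions. Then $|\bar b|\le\bar\rho M$, so $\bar b$ is feasible. We claim that, for suitable $K$ and $c>0$ depending only on $s$ and $\bar\rho$,
\begin{equation}\label{dom}
\bar F_i(u_i)-\bar F_i(\bar b)\ge c\,u_i^2\qquad\text{for all feasible }|u_i|>M.
\end{equation}
Let $K_1:=(32/m(s))^{1/2}$. If $|u_i|>K_1M$, then $\bar F_i(u_i)\ge m(s)u_i^2/4$ and $\bar F_i(\bar b)\le4M^2\le m(s)u_i^2/8$. On $|u_i|\le K_1M$, the default probability of investor $i$ under $\P_0$ is at most $2\Phi(-K/K_1)$. There, $\bar F_i(u_i)$ differs from $(u_i-\bar b)^2+\text{const}$ by at most $2(K_1+1)^2M^2\Phi(-K/K_1)$. Since $|u_i-\bar b|\ge(1-\bar\rho)|u_i|$ for $|u_i|>M$, a large $K$ gives \eqref{dom}.

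Choose $h_0$ so that $28\eps\le c/2$. The elements of $\cG_{k+1}$ are summaries of bounded equilibria, so Lemma~\ref{lem:pert} applies. With \eqref{dom}, it yields $M_0\ge C_{k+1}$ such that $\bar l_i(z,u_i,\eta)\ge\bar l_i(z,\bar b,\eta)$ whenever $|u_i|>M\ge M_0$.

Put $M_r:=M_0(K/s)^r$ and $C_k:=M_N$. The $N+1$ intervals $(sM_r,KM_r)$, $0\le r\le N$, are disjoint, so one of them contains no $x_i$. Apply Step 3 with the corresponding $M=M_r$. If $x_i\le sM$, every feasible position of investor $i$ lies in the box. If $x_i\ge KM$, the previous paragraph extends (S3) to her positions outside the box. So a solution exists.

\medskip\noindent\emph{Step 5: the equilibria.}
Let $\cG_k(z)$ be the convex hull of $\{\E_\eta[g]:\eta\text{ is a solution at }z\}$. It has a closed graph and nonempty compact values. Write a given element as a convex combination of at most $3N+1$ such means, and let the public signal choose the solution $\eta$. Each investor draws her action from her marginal of $\eta$.

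By convexity, there is a version $\hat g(a)$ of $\E_\eta[g\mid a]$ that lies in $\Gamma(z,u)$ for every feasible $a$. By (S2), the set
\[
\mathcal N_i:=\Big\{a_i:l_i\Big(\int\hat g(a_i,a_{-i})\,\eta(da_{-i})\Big)\ne v_i\Big\}
\]
is $\eta$-null. When exactly one investor $i$ has $a_i\in\mathcal N_i$, replace $\hat g(a_i,\cdot)$ by a selection that attains the maximum in (S3). Finally, write $\hat g(a)=\int\Psi(x,u,\omega,g'(\omega))\nu_p(d\omega)$ with $g'(\omega)\in\cG_{k+1}(z')$, and continue with the equilibrium whose summary is $g'(\omega)$.

All these choices can be made jointly Borel in the parameters, by the selection results above and the existence of jointly Borel conditional expectations. Every action outside $\mathcal N_i$ gives investor $i$ the loss $v_i$, and every action in $\mathcal N_i$ gives at least $v_i$. The profile is thus an equilibrium with the required summary.\qed

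\section{Proofs for Section~\ref{sec:weak}}\label{app:weak}
\subsection{Proof of Proposition~\ref{prop:conv}}
The process $X_i-x_i$ is the sum of a term bounded by $C\Theta T$ and a martingale with quadratic variation at most $C^2T$. The exponential martingale inequality gives \eqref{gauss}.

We show by backward induction that $|\pi_i(t_k)-\pi_{i,k}^\circ(p)|=o(1)$ a.s.\ as $R\to\infty$, uniformly over $C$-bounded equilibria and histories with $\min_jX_j(t_k)\ge R$. Assume this for later dates, and let $\pi_i$ range over a bounded set. With probability $1-o(1)$, all wealth processes stay above $R/2$ until $T$. Hence $J_i(a_i)$ is within $o(1)$ of its value in the game without default and with later positions $\pi^\circ$. The other investors' current positions are independent of the future market moves. Expanding the variance, this value is therefore
\[
\text{const}-\frac{\gamma_i}2\Big(1-\frac{\lambda_i^V}N\Big)^2\Var[R_k]\bigg(\pi_i-\rho_i\sum_{j\ne i}\E[\pi_j]-\frac{\kappa_i\varphi_k(p)}{1-\lambda_i^V/N}\bigg)^2,
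\]
with $\Var[R_k]\ge(1-\eps)^2h$. The vertex of this parabola is bounded, and it is feasible for large $R$. So almost every equilibrium position is within $o(1)$ of it. The vector of vertices is a contraction of $(\E[\pi_j])_j$ in the maximum norm, with constant $\bar\rho$ and fixed point \eqref{pi0}. This completes the induction, and \eqref{conv} follows.\qed

\subsection{Proof of Lemma~\ref{lem:shrink}}
By symmetry, assume $u_i>0$. Write $F(v):=F_i(v,u_{-i})$ and $q(v):=\psi(x_i,v)^{1/2}$. For $v\in[\vartheta u_i,u_i]$, we have $q(v)\ge\vartheta q_i\ge\bar q$. Split $b_i=b^+-b^-$ into the contributions of the long and the short investors, and split $\bar q=\bar q^++\bar q^-$ in the same way. Then $\E_0\int_0^1(b^\pm)^2dt\le(\bar q^\pm)^2$.

Take $w<v\le2w$ in $[\vartheta u_i,u_i]$. Let $\vs\le\vs'$ be the truncated default times for the positions $v$ and $w$. Then
\[
F(v)-F(w)\ge\E_0\int_0^{\vs}\big[(v-b_i)^2-(w-b_i)^2\big]dt-\E_0\int_{\vs}^{\vs'}(w-b_i)^2dt,
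\]
with equality under (R). A long investor $j$ who is alive after $\vs$ has $x_j/u_j>x_i/v$, and hence $u_j\le q_j/m(x_i/v)^{1/2}$. On $(\vs,\vs')$ we thus have $b^+\le v\bar q/q(v)\le2w$, so that $(w-b_i)^2\le(w+b^-)^2$. Therefore
\begin{align*}
F(v)-F(w)\ge{}&q(v)^2-q(w)^2-2(v-w)\E_0\int_0^{\vs}b^+dt\\
&+2(v-w)\E_0\int_0^{\vs}b^-dt-\E_0\int_{\vs}^{\vs'}\big(2wb^-+(b^-)^2\big)dt.
\end{align*}
Both $b^-$ and $(b^-)^2$ are nonnegative combinations of indicators $1_{\{t<H^z\}}$. For any such combination $f$, Lemma~\ref{lem:passage}(ii) gives $\E_0\int_\vs^{\vs'}f\,dt\le\frac{v-w}w\E_0\int_0^\vs f\,dt$. The second line is therefore at least $-\frac{v-w}w(\bar q^-)^2$. By the Cauchy--Schwarz inequality, $\E_0\int_0^\vs b^+dt\le q(v)\bar q^+/v$. Since $\bar q^-\le q(v)$, we conclude that
\[
F(v)-F(w)\ge q(v)^2-q(w)^2-2\,\frac{v-w}w\,q(v)\bar q.
\]
Sum this over a partition of $[\vartheta u_i,u_i]$ and let the mesh tend to zero. By Lemma~\ref{lem:passage}(i) and $x_i/v\ge s$,
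\[
F(u_i)-F(\vartheta u_i)\ge\int_{\vartheta u_i}^{u_i}2q(v)\big(\chi(s)q(v)-\bar q\big)\frac{dv}v.
\]
The claim follows from $q(v)\ge\vartheta q_i$ and $\log(1/\vartheta)\ge1-\vartheta$.\qed

\subsection{Proof of Theorem~\ref{thm:weak}}
Write $\chi=\chi(s)$ and $w_i:=\rho_i/(\chi+\rho_i)+(1-\Lambda)/N$. These weights are positive and sum to one, so $\rho_i\sum_{j\ne i}w_j<\chi w_i$. Fix $\vartheta\in(0,1)$ such that $\rho_i\sum_{j\ne i}w_j\le\vartheta^2\chi w_i$ for all $i$.

We argue by backward induction. Suppose that positions after $t_k$ are bounded by one constant, at all histories of all equilibria. Fix an equilibrium and a history at $t_k$. Let $Q_j$ be the essential supremum of $q_j$ under the action of investor $j$, and let $U:=\max_j\operatorname{ess\,sup}|u_j|$. Assume $U>0$, and choose $i$ to maximize $Q_i/w_i$. Since $q_j\ge m(s)^{1/2}|u_j|$, we have $Q_i\ge w_im(s)^{1/2}U$. Also, $\bar q\le\vartheta^2\chi Q_i$ for almost all actions of the others.

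Investor $i$ has an optimal action with $q_i\ge\vartheta^{1/2}Q_i$. For this action, Lemma~\ref{lem:shrink} gives
\[
\bar F_i(u_i)-\bar F_i(\vartheta u_i)\ge cU^2,
\]
where $c>0$ depends only on $s$ and $(\rho_j)_j$. The induction hypothesis also applies after the deviation to $\vartheta u_i$. By optimality and Lemma~\ref{lem:pert},
\[
cU^2\le28\eps U^2+C(1+U).
\]
Choose $h_0$ so that $28\eps\le c/2$. Then $U$ is bounded independently of the equilibrium and the history. Proposition~\ref{prop:conv} gives the remaining claims.\qed

\section{Proofs for Section~\ref{sec:strong}}\label{app:strong}
\subsection{Proof of Lemma~\ref{lem:herd}}
Choose $\cO$ so narrow, and in case (b) $\ell_0\le1/2$ so small, that the following holds on $\cO$. Each $\beta_i$ is bounded, and both $\beta_i-\chi(\ell)$ and $|\beta_i-1|$ are bounded below by a positive constant. Under (R), $\beta_i<10$. In case (b), $\beta_i\ell_0\le1/4$. Then every $u_j^*$ is comparable to $|u^*|$, and $m(\ell)$ is comparable to $\ell$.

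Fix $i$. By homogeneity, take $u_i^*=1$, so that $x_i=\ell$. Write $\beta:=\beta_i(x)$, $m:=m(\ell)$ and $H:=H_\ell\wedge1$. Then $b_i=\beta1_{\{t<H\}}$ and $\zeta_i(1)=(1-\beta)B(H)$. By \eqref{iso} and Lemma~\ref{lem:passage}(iii), $\Var[B(H)]=(1+O(\eps))m$. This proves \eqref{cost}. For $v>0$, let $H':=H_{\ell/v}\wedge1$.

\medskip\noindent\emph{The case $0<v<1$.}
Here $H'\ge H$. Under both conventions,
\[
\zeta_i(v)=(v-\beta)B(H)+vD,\qquad D:=B(H')-B(H).
\]
Put $d:=m(\ell/v)-m$. By concavity, $vd\le(1-v)m$. By \eqref{iso} and Lemma~\ref{lem:passage}(iii), $\Var[D]=(1+O(\eps))d$ and $\E[D]=O(\eps)d$. Since $D\ne0$ forces $B(H)=-\ell$,
\[
\Cov(B(H),D)=-(\ell+\E[B(H)])\,\E[D]=O(\eps)d.
\]
It follows that
\begin{align*}
\Var[\zeta_i(v)]-\Var[\zeta_i(1)]&=\big[(v-\beta)^2-(1-\beta)^2\big]m+v^2d+O(\eps)(1-v)m\\
&=2\beta(1-v)m-\big[\psi(\ell,1)-\psi(\ell,v)\big]+O(\eps)(1-v)m\\
&\ge\big(2\beta-2\chi(\ell)-O(\eps)\big)(1-v)m.
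\end{align*}
The last step uses the convexity of $\psi(\ell,\cdot)$ and $\partial_v\psi(\ell,1)=2\chi(\ell)m$.

\medskip\noindent\emph{The case $v\le0$.}
The integrand in \eqref{zeta} has modulus at least $\beta$ until $H\wedge e_i$. Under (F), this gives $\Var[\zeta_i(v)]\ge(\beta^2-O(\eps))m$. Then \eqref{gap} follows, because $\beta^2-(1-\beta)^2=2\beta-1$ is bounded below by a positive constant.

Under (R), we have $v\ge-1$ and $\ell=s\ge1$. Hence $\E_0[H\wedge\vs_i]\ge\E_0[H]+\E_0[\vs_i]-1\ge2m-1$. By \eqref{m}, $m\ge m(1)>0.849$, so $2m-1\ge0.82m$. Thus $\Var[\zeta_i(v)]\ge(0.82\beta^2-O(\eps))m$. On the other hand, $0.8<\chi(1)<\beta<10$ gives $(1-\beta)^2\le0.81\beta^2$. Again \eqref{gap} follows.

\medskip\noindent\emph{The case $v>1$.}
This occurs only in case (b). Now $H'\le H$. With $D:=B(H)-B(H')$,
\[
\zeta_i(v)=(v-\beta)B(H')-\beta D,\qquad\zeta_i(1)=(1-\beta)(B(H')+D).
\]
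Put $\tilde m:=m(\ell/v)$. By concavity, $v(m-\tilde m)\le(v-1)m$. Since $|m''|\le2$, the function $m(y)/y$ is $1$-Lipschitz, so $0\le v\tilde m-m\le\ell^2(1-1/v)$. The estimates of the first case now give
\begin{align*}
\Var[\zeta_i(v)]-\Var[\zeta_i(1)]&=(v-1)m+(v\tilde m-m)(v-2\beta)+O(\eps)(v-1)m\\
&\ge\big(1-2\beta\ell-O(\eps)\big)(v-1)m,
\end{align*}
where we used $m(\ell)\ge\ell$ for $\ell\le1/2$. This completes the proof of \eqref{gap}.

\medskip\noindent\emph{The means.}
For feasible $v\in(0,2]$, only the investor's own gain in $\xi_i$ changes. The change is $(v-1)B(H)+vD$ if $v<1$, and $(v-1)B(H')-D$ if $v>1$. Its mean is $O(|v-1|m)$. For all other $v$, \eqref{iso} and \eqref{meanbound} bound the mean of each gain by $C|x|=O(m)$. This proves \eqref{meangap}.\qed

\subsection{Proof of Theorem~\ref{thm:herd}}\label{app:herd}
Take $\cO$ from Lemma~\ref{lem:herd}(a), and take $h_0$ so small that this lemma and Theorem~\ref{thm:exist}(ii) apply. In this subsection and the next, $O(\cdot)$ refers to $R\to\infty$ with $n$ fixed. The constants $c_1,c_2,c_3,C_1,C_2$ do not depend on $n$ or $T$. We prove the following by backward induction.

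\begin{quote}
$(\mathrm H_k)$\ For each compact $\cK\subset\cO$ and all large $R$, every state with $x\in R\cK$ at date $t_k$ has an equilibrium, Borel in the state, whose path is herding at level $s$ followed by a cautious equilibrium.
\end{quote}

For $k=n-1$, this follows from \eqref{gap} and \eqref{meangap}. By \eqref{cost} and \eqref{iso}, any equilibrium of this form satisfies
\begin{equation}\label{punish}
\Var[\Delta Z_i]\ge c_1|x|^2-O(R),\qquad|\E[\Delta Z_i]|\le C_1\eps|x|+O(1),\qquad\E[\Delta A_i]=O(R).
\end{equation}

Assume $(\mathrm H_{k+1})$, and let $E:=\{\sup_{t\le1}|B(t)|\le s/2\}$. Suppose that investor $i$ holds $vu_i^*$ with $1-\delta\le v<1$, while the others herd. On $E$, nobody defaults, and the next wealth vector is $(1+B(1)/s)x$, up to a change of at most $\delta x_i/2$ in its $i$-th entry. For small $\delta=\delta(\cK)\le1/2$, this vector has norm between $|x|/4$ and $2|x|$ and lies in $R\cK'$ for a compact $\cK'\subset\cO$.

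Prescribe herding at $t_k$, and ignore the messages sent at this date. After a unilateral deviation with $1-\delta\le v<1$, continue on $E$ with the equilibrium from $(\mathrm H_{k+1})$. In every other case, continue with a cautious equilibrium. All continuations are equilibria, so only date $t_k$ needs to be checked.

Let $V:=\Var[\zeta_i(1)]$. Herding gives the loss $V+O(R)$. By \eqref{gap}, a deviation with $v<1-\delta$ gives at least $V+c\delta|u^*|^2m(s)-O(R)$. For $1-\delta\le v<1$, condition on the history at $t_{k+1}$, and let $g$ be the conditional mean of the remaining increment of $Z_i$. The law of total variance, \eqref{punish}, \eqref{tv} and \eqref{gap} give
\[
\Var[\Delta Z_i]\ge\frac{c_1}{16}\P(E)|x|^2+\Var[\zeta_i(v)+g]-O(R)\ge V+(c_2-C_2\eps)|x|^2-O(R).
\]
Here $c_2,C_2>0$ do not depend on $\cK$ either. Decrease $h_0$ so that $C_2\eps\le c_2/2$. Since $\E[\Delta A_i]=O(R)$, no deviation is profitable for large $R$. This proves $(\mathrm H_k)$.

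The theorem is $(\mathrm H_0)$, together with $\P(H_s\le1)\ge\alpha-\eps$ from \eqref{tv}.\qed

\subsection{Proofs of Theorem~\ref{thm:folk} and Corollary~\ref{cor:folk}}
Let $\cK\subset\cK'\subset\cO$ be the closed balls around $x^0$ with radii $\delta$ and $3\delta$. The profile starts in a planning phase, during which messages are ignored. At a date $t_k$ in this phase, it applies the first of the following rules that fits.
\begin{enumerate}
\item If $X(t_k)\notin R\cK$, switch to a cautious equilibrium.
\item If $\varkappa=k$ and the signal is below $\theta$, switch to the equilibrium from $(\mathrm H_k)$.
\item If $k=n-1$, switch to a cautious equilibrium.
\item Otherwise, follow the plan.
\end{enumerate}
Suppose that, under rule 4, exactly one investor $i$ departs from the plan, that $|u_i|\le\delta R$, and that $X(t_{k+1})\in R\cK'$. Then switch to the equilibrium from $(\mathrm H_{k+1})$. After any other departure, switch to a cautious equilibrium. Only rule 4 needs to be checked.

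If investor $i$ follows the plan, a panic occurs later with probability at most $\theta$. All positions outside the panic period are $O(1)$. Her loss is thus at most $C_3\theta R^2+O(R)$, with $C_3$ independent of $n$ and $T$.

If she departs with $|u_i|\le\delta R$, then for large $R$ the wealth vector stays in $R\cK'$ on the event $\{\sup_{t\le1}|B(t)|\le1\}$. By \eqref{tv}, \eqref{punish} and the law of total variance, her loss is at least $c_3R^2-O(R)$.

If she departs with $|u_i|>\delta R$, then $F_i\ge m(s)(|u_i|-O(1))^2$. Take $h_0$ so small that $14\eps\le m(s)/2$. By Lemma~\ref{lem:pert}, her loss is at least $m(s)\delta^2R^2/2-O(R)$.

Choose $\theta_0$ with $C_3\theta_0<\min\{c_3,m(s)\delta^2/2\}$. The profile is then an equilibrium for large $R$. Planned and cautious positions are bounded independently of $R$. So the probability that rule 1 is used, or that a default occurs without a panic, tends to zero. This proves the theorem.

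For the corollary, approximate $\hat\pi$ in $L^2(dt\otimes\P)$ by bounded adapted step processes on the grids $(t_k)$. For instance, use the truncated average of $\hat\pi$ over the preceding period. Take these as plans, with $\theta=0$. For fixed $n$ and $R\to\infty$, the equilibrium positions before $t_{n-1}$ converge in $L^2$ to the plan. By the proof of Proposition~\ref{prop:conv}, those at $t_{n-1}$ converge to $\pi^\circ_{i,n-1}$. Since $|\varphi_{n-1}|\le\Theta/(1-\eps)^2$, the last period is negligible as $n\to\infty$.\qed

\subsection{Proof of Theorem~\ref{thm:fixed}}
Take $\cO$ and $\eps_0$ from Lemma~\ref{lem:herd}(b). Decrease $\eps_0$ so that, by \eqref{iso} and Lemma~\ref{lem:passage}(iii), $\E[(u_iB(\vs_i))^2]\ge\psi(x_i,|u_i|)/2$ for all positions. Let $\mathrm W(\ell)$ be the path on which everyone holds zero until $t_{n-1}$ and then herds at level $\ell$. We prove the following by backward induction.

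\begin{quote}
$(\mathrm W_k)$\ For each compact $\cK\subset\cO$ and each sufficiently small $\ell$, there is $s_0\in(0,\ell)$ with the following property. If $s\le s_0$, then $\mathrm W(\ell)$ is the path of an equilibrium, Borel in the state, from every state with $x\in\cK$ at date $t_k$.
\end{quote}

For $k=n-1$, this follows from \eqref{gap} and \eqref{meangap}. Assume $(\mathrm W_{k+1})$, and fix $\cK$ and a small $\ell$. None of the constants below depends on $s$. Along $\mathrm W(\ell)$, every loss is at most some constant $\bar L$.

By \eqref{iso} and \eqref{meanbound}, every profile satisfies $0\le\E[X_j(T)]\le(1+C\eps)^nx_j$. Hence $\E[\Delta Z_i]$ and $\E[\Delta A_i]$ are bounded over all profiles and all $x\in\cK$.

Let investor $i$ deviate to $u_i\ne0$, so that $\zeta_i=u_iB(\vs_i)$. After $t_{k+1}$, $Z_i$ is a martingale under the measure that removes the drift of $Y$. The conditional second moment of the density of this measure is at most $e^{\Theta^2T}$. By the Cauchy--Schwarz inequality, for every continuation,
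\[
\E[(\Delta Z_i)^2]\ge e^{-\Theta^2T}\E[\zeta_i^2]\ge\tfrac12e^{-\Theta^2T}\psi(x_i,|u_i|).
\]
The right-hand side tends to infinity with $|u_i|$, uniformly on $\cK$. So there is $U$ such that every deviation with $|u_i|>U$ gives a loss above $\bar L$.

Let $\cK'\subset\cO$ be a compact neighborhood of $\cK$. By \eqref{tv}, after a deviation with $|u_i|\le U$ we have $X(t_{k+1})\in\cK'$ with probability bounded below by a positive constant. On this event, continue with $\mathrm W(\ell')$. By \eqref{cost}, its variance is at least $c'/\ell'$ for some $c'>0$. For small $\ell'$, the deviation therefore gives a loss above $\bar L$.

If nobody deviates, continue with $\mathrm W(\ell)$. In all remaining cases, continue with an equilibrium from Theorem~\ref{thm:exist}(i). By $(\mathrm W_{k+1})$, all these continuations are equilibria when $s$ is small. This proves $(\mathrm W_k)$.

Finally, $\P(H_\ell\le1)\to1$ as $\ell\downarrow0$, uniformly over drifts bounded by one. The theorem follows from $(\mathrm W_0)$ with $\cK=\{x^0\}$.\qed

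\end{document}
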